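\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\curl}{\nabla\times}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Stability of edge elements on uniformly refined meshes]{Stability of edge elements for time-harmonic Maxwell equations on uniformly refined meshes with a fixed number of points per wavelength}
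\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\bf Abstract.} We study N\'ed\'elec elements of fixed order for the time-harmonic Maxwell equations with constant coefficients, wave number $\kappa\ge1$ and an impedance condition on a Lipschitz polyhedron. The meshes are the uniform (Freudenthal) refinements of an arbitrary fixed conforming tetrahedral mesh. We prove that the discrete problem without absorption is uniquely solvable, with $\inf$-$\sup$ constant at least $ch$, as soon as $\kappa h\le c_0$. The positive constants $c$ and $c_0$ depend only on the initial mesh and the order. For a fixed, sufficiently large number of points per wavelength the bound has order $\kappa^{-1}$, which is the best order that the continuous problem can have. Thus no pollution condition is needed for stability on these meshes. The mesh need not be periodic and the domain need not be star-shaped. As an application, we show that at this resolution the hybrid two-level Schwarz preconditioner of Li and Hu, built with absorption $\epsilon\sim\kappa$ and a tolerance $\rho$ such that $\rho\kappa^2$ is small, gives a GMRES convergence rate independent of $\kappa$ for the system without absorption.

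\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron with outward unit normal ${\bf n}$. We are interested in the impedance problem
\begin{equation}\label{eq:maxwell}
\left\{\begin{aligned}
&\curl(\curl u)-(\kappa^2+\ii\epsilon)u=J&&\text{in }\Omega,\\
&(\curl u)\times{\bf n}-\ii\kappa u_T=J_\partial&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
where $u_T=({\bf n}\times u)\times{\bf n}$, the wave number $\kappa$ is large, and $\epsilon\ge0$. The case of main interest is the pure problem $\epsilon=0$. We discretize \eqref{eq:maxwell} by N\'ed\'elec elements of fixed order $p$ on a mesh of size $h$.

Li and Hu \cite{LH}, following their work \cite{HL} on the Helmholtz equation, constructed a hybrid two-level Schwarz preconditioner for \eqref{eq:maxwell} and proved its robustness for absorption as small as $\epsilon\sim\kappa$. They expected that the matrix with this absorption is in turn a good preconditioner for the pure problem, as in \cite{GGS}. Spence \cite{Sp} confirmed this under the hypothesis that the discrete $\inf$-$\sup$ constant of the pure problem is at least a fixed multiple of the continuous one. The theory of these solvers therefore rests on discrete stability. In \cite{LH} it is obtained by assuming that adjoint solutions are well approximated, and the mesh size is $h\sim\kappa^{-1-\gamma}$ with $\gamma>0$. In practice, and in the last experiment of \cite{LH}, one fixes the number of points per wavelength, so that $\kappa h$ is constant.

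The published stability results do not reach this regime. Duality arguments give stability for $hp$-methods with $p\gtrsim\log\kappa$ on domains with analytic boundary \cite{MS,MW}. For fixed $p$, the preasymptotic theory requires at least that $\kappa(\kappa h)^{2p}$ be small, together with regularity of the domain; see \cite{Wu,GS} for the Helmholtz equation and \cite{CGS} and \cite[Section 5.3]{Sp} for Maxwell equations. The same threshold is imposed on the coarse mesh in the recent two-level theory of \cite{GST}. These arguments compare the discrete solution with the exact one, and they stop when the accumulated phase error reaches order one. Beyond that point, stability is known on uniform meshes in one dimension \cite{IB} and for methods with dissipative penalty terms \cite{FW}. For conforming methods, unique solvability was proved on certain planar meshes in \cite{BSTV}, while meshes with singular Galerkin matrices were found in \cite{BSTV,CS}.

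In this paper we remove the pollution condition for meshes obtained by uniform refinement of a fixed initial tetrahedral mesh, which may be unstructured. Our main result, Theorem \ref{thm:main}, states that for $\kappa\ge1$ and $\kappa h\le c_0$,
\begin{equation}\label{eq:intro}
\inf_{0\ne u\in V_h(\Omega)}\ \sup_{0\ne v\in V_h(\Omega)}
\frac{|a_0(u,v)|}{\|u\|_{\imp,\kappa,\Omega}\|v\|_{\imp,\kappa,\Omega}}\ \ge\ c\,\frac{\kappa h}{\kappa},
\end{equation}
where $c$ and $c_0$ depend only on $p$ and the initial mesh. The continuous $\inf$-$\sup$ constant is $O(\kappa^{-1})$ on every domain \cite[Remark 4.3]{Sp}, and it has this order on star-shaped polyhedra \cite{HMP}. Hence, for fixed $\kappa h\le c_0$, the discrete problem is as stable as the continuous one up to a constant factor, although $\kappa(\kappa h)^{2p}\to\infty$. We also obtain a polynomial stability bound on every subdomain that is a union of elements. From \eqref{eq:intro} we deduce that, with a small enough tolerance, the spectral preconditioner of \cite{LH} is robust for the pure problem at such a resolution (Corollary \ref{coro:gmres}).

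The proof makes no comparison with the solution of \eqref{eq:maxwell}. Inside each initial tetrahedron the mesh is periodic and acts as a homogeneous medium with a slightly wrong refractive index. Different tetrahedra have different indices. Their interfaces may totally reflect grazing waves and may guide waves, so they cannot be treated as small perturbations in a resolvent estimate. We use the following alternative. Given a direction $\omega$, a face or an edge of the initial mesh is either parallel to $\omega$, and then it conserves the component $\omega\cdot\xi$ of the wave vector, or it lies in a plane that waves with direction near $\omega$ cross transversally. An induction on the number of faces and edges parallel to $\omega$ turns this into an a priori estimate. The impedance boundary is then handled by duality with a problem that has weak absorption outside $\Omega$.

Several of the tools are borrowed. Flux estimates and smooth perturbations go back to \cite{Ka,AH}, and positive commutators and the quadratic estimate for dissipative operators to \cite{Mo}. Localization adapted to a family of subspaces is a standard theme in $N$-body scattering \cite{DG}. Our reduction to frequencies near $|\xi|=\kappa$ is a variant of the smooth Feshbach map \cite{BCFS}. An auxiliary problem made stable by a smoothing term is also used in \cite{GS,CGS}, and the weighted estimate for it follows \cite{CT}.

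The remaining sections are arranged as follows. Section \ref{sec:prelim} describes the meshes and the discrete problems. Section \ref{sec:abstract} contains the a priori estimate, in a form that does not involve finite elements. The stability results are proved in Section \ref{sec:stability} and applied to the preconditioner in Section \ref{sec:schwarz}. A geometric lemma is proved in Appendix \ref{sec:appendix}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
Fields take values in $\mathbb C^3$. We write $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ for the $L^2$ inner product and norm on a region or a surface $G$, and omit the subscript when $G=\R^3$. Set $\jb{x}=1+|x|$, $\tau_zv=v(\cdot-z)$ and $D=-\ii\nabla$. The \emph{spectrum} of a function is the support of its Fourier transform, and $\psi(D)$ is the Fourier multiplier with symbol $\psi(\xi)$. We often drop the argument $D$. The multiplier with symbol $I-\xi\xi^t/|\xi|^2$ is denoted by $\Pi$. It is the orthogonal projection onto divergence-free fields.

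The notation $a\lesssim b$ means $a\le Cb$, and $a\sim b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, $C$ depends only on $p$ and the initial mesh. In an estimate that holds for every exponent $m$, it may also depend on $m$.

\subsection{Variational problem and its discretization}
Fix a conforming tetrahedral mesh $\mathcal T_0$ of $\Omega$. The planes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$ ($i\ne j$) cut $\R^3$ into the Freudenthal triangulation $\mathcal F$. For each $T\in\mathcal T_0$ choose an affine map $F_T$ from $\{1\ge x_1\ge x_2\ge x_3\ge0\}$ onto $T$. For $n\in\mathbb N$ and $h=1/n$, the triangulation $F_T(h\mathcal F)$ divides $T$ into $n^3$ tetrahedra. It divides each face into $n^2$ congruent triangles, independently of the choice of $F_T$. We obtain a conforming quasi-uniform mesh $\mathcal T_h$ with elements of diameter $\sim h$, which we call the \emph{uniform refinement} of $\mathcal T_0$. For $n=2^k$ it results from $k$ steps of Freudenthal's (red) refinement \cite{Bey}.

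\begin{assumption}\label{assump:basic}
The mesh $\mathcal T_h$ is a uniform refinement of $\mathcal T_0$, and $\kappa\ge1$, $0\le\epsilon\le\kappa^2$.
\end{assumption}

We say that a face or an affine subspace $\sigma$ is \emph{parallel} to $\omega\in\Sp$, and write $\sigma\parallel\omega$, if $\omega$ belongs to the direction space of $\sigma$. A point is parallel to no direction. For a finite family $\mathcal S$ of points, lines and planes that contains at least one point, put
\[
\Sigma_\omega=\bigcup\{\sigma\in\mathcal S:\ \sigma\nparallel\omega\}.
\]
The following lemma, proved in Appendix \ref{sec:appendix}, contains all that we use about the mesh.

\begin{lemma}\label{lemma:mesh}
The mesh $\mathcal T_h$ extends to a conforming, shape-regular and quasi-uniform mesh of $\R^3$. Moreover, there are a family $\mathcal S$ as above, a finite set $\mathcal E$ of nonzero vectors and $c>0$, all depending only on $\mathcal T_0$, with the following property. Let $\omega\in\Sp$, $y\in\R^3$ and
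\[
B=B\big(y,\,c\min\{1,\dist(y,\Sigma_\omega)\}\big).
\]
Then $\omega$ is a linear combination, with uniformly bounded coefficients, of vectors $e\in\mathcal E$ that are local periods in this sense: if $K$ is an element, $j\in\mathbb Z$ and $K\cup(K+jhe)\subset B$, then $K+jhe$ is an element, and it lies in $\overline\Omega$ if and only if $K$ does.
\end{lemma}

Let $V_h\subset H({\bf curl};\R^3)$ be the first-family N\'ed\'elec space of order $p$ on the extended mesh, and let $r_h$ be the canonical interpolation operator \cite{Monk}. If $G\subseteq\Omega$ is the interior of a union of elements, let $V_h(G)$ be the space of restrictions to $G$, and set
\begin{align*}
a_{\epsilon,G}(u,v)&=(\curl u,\curl v)_G-(\kappa^2+\ii\epsilon)(u,v)_G-\ii\kappa(u_T,v_T)_{\partial G},\\
\|v\|_{\imp,\kappa,G}^2&=\|\curl v\|_G^2+\kappa^2\|v\|_G^2+\kappa\|v_T\|_{\partial G}^2 .
\end{align*}
We abbreviate $a_\epsilon=a_{\epsilon,\Omega}$. The discretization of \eqref{eq:maxwell} asks for $u\in V_h(\Omega)$ such that $a_\epsilon(u,v)=(J,v)_\Omega+(J_\partial,v_T)_{\partial\Omega}$ for all $v\in V_h(\Omega)$. The corresponding operator $A_\epsilon$ on $V_h(\Omega)$ is given by $(A_\epsilon u,v)_\Omega=a_\epsilon(u,v)$. Our goal is a lower bound for
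\[
\beta_\epsilon(G)=\inf_{0\ne u\in V_h(G)}\ \sup_{0\ne v\in V_h(G)}\frac{|a_{\epsilon,G}(u,v)|}{\|u\|_{\imp,\kappa,G}\|v\|_{\imp,\kappa,G}}.
\]

\subsection{Basic properties}
The form $a_{\epsilon,G}$ is uniformly continuous in $\|\cdot\|_{\imp,\kappa,G}$. Taking real and imaginary parts gives (see \cite[Lemma 2.1]{LH})
\begin{equation}\label{eq:coercive}
|a_{\epsilon,G}(v,v)|\gtrsim\epsilon\kappa^{-2}\|v\|_{\imp,\kappa,G}^2 .
\end{equation}
For an element $K$, $v\in V_h$, $u\in H^2(\R^3)^3$ and a Lipschitz function $\varrho$, we have
\begin{gather}
h\|\curl v\|_K+h^{1/2}\|v_T\|_{\partial K}\lesssim\|v\|_K,\label{eq:inverse}\\
\|u-r_hu\|+\|\curl(u-r_hu)\|\lesssim h\|u\|_{H^2},\label{eq:interp}\\
h^{-1}\|(I-r_h)(\varrho v)\|_K+\|\curl(I-r_h)(\varrho v)\|_K\lesssim\|\nabla\varrho\|_{L^\infty(K)}\|v\|_K .\label{eq:super}
\end{gather}
The first two estimates are standard \cite{Monk}. For the third, subtract from $\varrho$ its value at a point of $K$, and use inverse estimates and the boundedness of $r_h$ on $C(K)^3$.

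For $v\in V_h(G)$, let $E_Gv\in V_h$ be the extension whose degrees of freedom outside $\overline G$ vanish. An edge shared by an element in $\overline G$ and an element outside $G$ lies in a face of $\partial G$. Hence scaling gives
\begin{equation}\label{eq:extension}
\|E_Gv\|_{\R^3\setminus G}+h\|\curl E_Gv\|_{\R^3\setminus G}\lesssim h^{1/2}\|v_T\|_{\partial G}.
\end{equation}

Finally, split $u\in V_h$ as $u=u^0+u^\perp$, where $u^0$ is the $L^2$ projection of $u$ onto the curl-free functions in $V_h$. Then
\begin{equation}\label{eq:compact}
\|u^\perp-\Pi u\|\lesssim h\|\curl u\| .
\end{equation}
We recall the usual argument. The field $\Pi u$ satisfies $\|\nabla\Pi u\|=\|\curl u\|$ and has the same curl as $u$. Therefore $r_h\Pi u$ is defined, has the same curl, and $\|\Pi u-r_h\Pi u\|\lesssim h\|\curl u\|$ \cite[Section 4]{Hip}. The curl-free function $u^\perp-r_h\Pi u\in V_h$ is orthogonal to both $u^\perp$ and $\Pi u$, and \eqref{eq:compact} follows.

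\section{An estimate for piecewise translation-invariant perturbations}\label{sec:abstract}

In this section $\mathcal S$ is any finite family of points, lines and planes containing a point, and $0<\mu\le1$. The constants may depend on the number of members of $\mathcal S$, on their direction spaces, and on the cutoff functions chosen below. They depend neither on the positions of the members nor on $\mu$. Put
\[
\varpi_\omega(x)=\jb{\dist(x,\Sigma_\omega)}^{-1}+\mu,\qquad
\mathcal A_s=\{\xi:\ \big||\xi|-1\big|\le s\},\quad 0<s\le\tfrac12 .
\]
Note that $\varpi_\omega(x)\le\jb{x-y}\varpi_\omega(y)$.

\begin{definition}\label{def:admissible}
An operator $Z$ on $L^2(\R^3)^3$ with smooth kernel $Z(x,y)$ is $(s,\theta)$-admissible if $Z=1_{\mathcal A_s}(D)\,Z\,1_{\mathcal A_s}(D)$, if $\im(Zv,v)\le0$ for all $v$, and if for all $x,y\in\R^3$ and $\omega\in\Sp$,
\begin{equation}\label{eq:admissible}
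|Z(x,y)|\le\theta\jb{x-y}^{-6},\qquad
|\omega\cdot(\nabla_x+\nabla_y)Z(x,y)|\le\theta\jb{x-y}^{-6}\varpi_\omega(y)^2 .
\end{equation}
\end{definition}

The second kernel in \eqref{eq:admissible} is that of the commutator $[\omega\cdot\nabla,Z]$. Thus, for small $\mu$, the operator $Z$ is almost invariant under translations along $\omega$ except near $\Sigma_\omega$. We write $L=-\Delta-1+Z$.

\begin{theorem}\label{thm:abstract}
There are $s,\theta>0$, depending only on the number and the directions of the members of $\mathcal S$, such that
\[
\ell^{-1/2}\|v\|_B\lesssim\mu^{-1}\|Lv\|+\mu\|v\|
\]
for every $(s,\theta)$-admissible $Z$, every $v\in L^2(\R^3)^3$ with spectrum in $\mathcal A_s$, and every ball $B$ of radius $\ell\ge1$.
\end{theorem}

\subsection{Some auxiliary results}
For $\nu\in\Sp$ define
\[
|v|_\nu=\sup_{t\in\R}\|\jb{x\cdot\nu-t}^{-1}v\| .
\]
This is equivalent to the supremum of the $L^2$ norms of $v$ over slabs of unit width with normal $\nu$. A \emph{probe} is a pair $(\psi,\nu)$ with real $\psi\in C_c^\infty(\R^3)$ and $\xi\cdot\nu>0$ on $\supp\psi$. For a finite set $\Q$ of probes, put
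\[
\|v\|_\Q=\mu\|v\|+\sum_{(\psi,\nu)\in\Q}|\psi(D)v|_\nu,\qquad
\|f\|_\Q^*=\sup_{0\ne v\in L^2}\frac{|(f,v)|}{\|v\|_\Q}.
\]
We shall use multipliers $\psi(D)$ with real $\psi\in C_c^\infty(\R^3)$, and $\varphi(e\cdot D)$ with real $\varphi\in C_c^\infty(\R)$ and $e\in\Sp$. Both kinds are integrals of translations against rapidly decreasing measures. Since translations preserve $\|\cdot\|_\Q$, they are bounded in $\|\cdot\|_\Q$ and in $\|\cdot\|_\Q^*$.

\begin{definition}
A compact set $F\subseteq\Sp$ is $\Q$-stable if there are an open set $U\subset\R^3$ containing $F$ and constants $s,\theta,C>0$ such that
\begin{equation}\label{eq:stable}
\|v\|_\Q\le C\big(\|Lv\|_\Q^*+\mu\|v\|\big)
\end{equation}
for all $(s,\theta)$-admissible $Z$ and all $v\in L^2$ with spectrum in $U\cap\mathcal A_s$. It is stable if it is $\Q$-stable for every finite $\Q$.
\end{definition}

As agreed above, $U,s,\theta,C$ must not depend on $\mu$ or on the positions of the members of $\mathcal S$. One may always decrease $s$ and $\theta$. Compact subsets of $U\cap\Sp$ are again $\Q$-stable. Enlarging $\Q$ makes \eqref{eq:stable} stronger, so we may add probes when proving it.

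\begin{lemma}\label{lemma:flux}
Every one-point set $\{\omega\}\subset\Sp$ is stable.
\end{lemma}

\begin{proof}
Given $\Q$, choose a ball $U$ around $\omega$ and $c>0$ such that, for each $(\psi,\nu)\in\Q$, either $\psi=0$ on $U$ or $\xi\cdot\nu\ge2c$ on $U$. Let $v$ have spectrum in $U$. Probes of the first kind do not contribute to $\|v\|_\Q$. Fix the vector $\nu$ of a probe of the second kind.

Take a real Schwartz function $\alpha\ne0$ on $\R$ with spectrum in $[-c,c]$, and set $q(t)=(1+\int_t^\infty\alpha^2)^{1/2}$. For $t\in\R$ we regard $\alpha$ and $q$ as functions of $x\cdot\nu-t$. Since $q$ is bounded and $q'$ decreases rapidly,
\begin{equation}\label{eq:q}
|q(x)-q(y)|\lesssim\jb{x-y}^2\jb{x\cdot\nu-t}^{-1}\jb{y\cdot\nu-t}^{-1}.
\end{equation}
The spectrum of $\alpha v$ lies in $\{\xi\cdot\nu\ge c\}$. As $\nabla q^2=-\alpha^2\nu$, integration by parts gives
\[
\im((-\Delta-1)v,q^2v)=-\im(\nu\cdot\nabla(\alpha v),\alpha v)\le-c\|\alpha v\|^2 .
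\]
By the sign condition on $Z$, \eqref{eq:admissible} and \eqref{eq:q},
\[
\im(Zv,q^2v)=\im(Zqv,qv)+\im([q,Z]v,qv)\le C\theta|v|_\nu^2 .
\]
The estimate \eqref{eq:q} also gives $\|[\psi'(D),q^2]v\|\lesssim|v|_\nu$ for each $(\psi',\nu')\in\Q$, whence $\|q^2v\|_\Q\lesssim\|v\|_\Q+|v|_\nu$. Adding the two displayed inequalities and taking the supremum over $t$, we obtain
\[
|v|_\nu^2\lesssim\|Lv\|_\Q^*\big(\|v\|_\Q+|v|_\nu\big)+\theta|v|_\nu^2 .
\]
For small $\theta$ this implies $|\psi(D)v|_\nu\lesssim|v|_\nu\lesssim\|Lv\|_\Q^*+(\|Lv\|_\Q^*\|v\|_\Q)^{1/2}$. Summation over the probes and Young's inequality give \eqref{eq:stable}.
\end{proof}

The neighborhood $U$ in this lemma shrinks as $\Q$ grows, while a partition of unity subordinate to such neighborhoods produces commutators that need further probes. The next lemma breaks this circle. It provides one set of probes that serves a whole class of multipliers.

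Fix $\omega\in\Sp$. For each $\sigma\in\mathcal S$ with $\sigma\nparallel\omega$, choose a unit vector $\nu_{\sigma,\omega}$ orthogonal to the direction space of $\sigma$ such that $\nu_{\sigma,\omega}\cdot\omega>0$. Choose $r_\omega\in(0,\frac1{10})$ so that $\xi\cdot\nu_{\sigma,\omega}>0$ on $B(\omega,6r_\omega)$ for all these $\sigma$. If $\supp\psi\subset B(\omega,6r_\omega)$, the pairs $(\psi,\nu_{\sigma,\omega})$ are probes. Each $\sigma$ lies in a plane with normal $\nu_{\sigma,\omega}$, so
\begin{equation}\label{eq:weight}
\|\varpi_\omega\psi(D)v\|\lesssim\|v\|_\Q\quad\text{if $\Q$ contains these probes.}
\end{equation}
Let $W_\omega$ be the intersection of the direction spaces of all $\sigma\in\mathcal S$ parallel to $\omega$, with $W_\omega=\R^3$ if there are none. Then $\omega\in W_\omega$. For a unit vector $e\in W_\omega$ we have $\Sigma_e\subseteq\Sigma_\omega$, and hence $\varpi_e\le\varpi_\omega$.

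\begin{lemma}\label{lemma:commutator}
For each $\omega\in\Sp$ there are $s_\omega>0$ and a finite set of probes $\Q_\omega$ with the following property. Let $e\in W_\omega$ be a unit vector, $\varphi\in C_c^\infty(\R)$, and let $Z$ be $(s_\omega,\theta)$-admissible. If at least one of $u,v$ has spectrum in $B(\omega,2r_\omega)$, then
\begin{equation}\label{eq:commutator}
|([Z,\varphi(e\cdot D)]u,v)|\lesssim\theta\|u\|_{\Q_\omega}\|v\|_{\Q_\omega}.
\end{equation}
The implicit constant depends on $\varphi$, but $\Q_\omega$ and $s_\omega$ do not.
\end{lemma}

\begin{proof}
Say that an operator has \emph{type} $\omega'$ if its kernel is bounded by a constant times $\theta\jb{x-y}^{-6}\varpi_{\omega'}(y)^2$. Composition with $\tau_z$ on either side changes this constant by a factor at most $\jb{z}^8$. Hence composition with our multipliers preserves the type. The identity
\[
[Z,\tau_{t\omega'}]=\int_0^t\tau_{t'\omega'}\,[\omega'\cdot\nabla,Z]\,\tau_{(t-t')\omega'}\,dt'
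\]
and \eqref{eq:admissible} show that every commutator $[Z,\varphi'(\omega'\cdot D)]$ with $\varphi'\in C_c^\infty(\R)$ has type $\omega'$. In particular, with $\Phi=\varphi(e\cdot D)$, the operator $\mathcal C=[Z,\Phi]$ has type $e$, and therefore type $\omega$.

Write $r=r_\omega$ and $\omega_0=\omega$. Take $\zeta\in C_c^\infty(B(\omega,3r))$ equal to $1$ on $B(\omega,2r)$. Take real functions $\psi_0,\dots,\psi_J\in C_c^\infty(\R^3)$, whose sum is $1$ near $\Sp$, such that $\supp\psi_0\subset B(\omega,5r)$ and
\[
\supp\psi_j\subset B\big(\omega_j,\min\{r_{\omega_j},r^2/8\}\big),\quad\omega_j\in\Sp,\quad|\omega_j-\omega|\ge4r\qquad(j\ge1).
\]
Let $j\ge1$. On $\supp\psi_j$ we have $\xi\cdot\omega_j\ge1-r^2/8$. On $\mathcal A_s\cap\supp\zeta$ we have, for small $s$,
\[
\xi\cdot\omega_j=\tfrac12\big(|\xi|^2+1-|\xi-\omega_j|^2\big)\le1-r^2/4 .
\]
Fix $s_\omega$ so that this holds and $\sum_j\psi_j=1$ on $\mathcal A_{s_\omega}$. There is then a multiplier $\Phi_j=\varphi_j(\omega_j\cdot D)$ with $\psi_j\Phi_j=\psi_j$ and $\mathcal C\Phi_j\zeta=0$. Consequently
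\[
\psi_j\mathcal C\zeta=\psi_j[\Phi_j,\mathcal C]\zeta=\psi_j\big[[\Phi_j,Z],\Phi\big]\zeta .
\]
Thus $\psi_j\mathcal C\zeta$ has both type $\omega$ and type $\omega_j$, and this is true for $j=0$ as well. The geometric mean of the two bounds shows that its kernel is
\[
\lesssim\theta\jb{x-y}^{-5}\varpi_{\omega_j}(x)\varpi_\omega(y).
\]
Take $\tilde\psi_j\in C_c^\infty(B(\omega_j,6r_{\omega_j}))$ equal to $1$ on $\supp\psi_j$. If $u$ has spectrum in $B(\omega,2r)$, then
\[
|(\mathcal Cu,v)|\le\sum_j|(\psi_j\mathcal C\zeta\,\zeta u,\tilde\psi_jv)|
\lesssim\theta\sum_j\|\varpi_\omega\zeta(D)u\|\,\|\varpi_{\omega_j}\tilde\psi_j(D)v\| .
\]
By \eqref{eq:weight} this proves \eqref{eq:commutator}, where $\Q_\omega$ consists of the probes $(\zeta,\nu_{\sigma,\omega})$ and $(\tilde\psi_j,\nu_{\sigma,\omega_j})$. If $v$ has spectrum in $B(\omega,2r)$, use $\zeta\mathcal C\psi_j=\zeta[\mathcal C,\Phi_j]\psi_j$ for $j\ge1$ in the same way.
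\end{proof}

\begin{lemma}\label{lemma:glue}
Let $F\subseteq\Sp$ be compact. Let $\Phi_1,\dots,\Phi_J$ be finite products of multipliers of the form $\varphi(e\cdot D)$. Assume that
\begin{enumerate}
\item each point of $F$ has a neighborhood in $\R^3$ on which the symbol of some $\Phi_j$ equals $1$;
\item each set $F\cap\supp\Phi_j$ is $\Q$-stable;
\item each factor satisfies $\|[Z,\varphi(e\cdot D)]v\|_\Q^*\lesssim\theta\|v\|_\Q$ whenever $s$ is small, $Z$ is $(s,\theta)$-admissible and $v$ has spectrum in a fixed neighborhood of $F$.
\end{enumerate}
Then $F$ is $\Q$-stable.
\end{lemma}

\begin{proof}
Put $\Psi_j=\Phi_j\prod_{i<j}(I-\Phi_i)$, and let $U_j$ be the open set provided by (2). Choose a neighborhood $U$ of $F$ on which (3) applies, on which $\sum_j\Psi_j=1$, and such that $U\cap\supp\Phi_j\subset U_j$. Let $v$ have spectrum in $U\cap\mathcal A_s$. Multipliers do not enlarge the spectrum, so (3) and the product rule for commutators give $\|[Z,\Psi_j]v\|_\Q^*\lesssim\theta\|v\|_\Q$. Since $L\Psi_jv=\Psi_jLv+[Z,\Psi_j]v$, we get for small $s$ and $\theta$
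\[
\|v\|_\Q\le\sum_j\|\Psi_jv\|_\Q\lesssim\|Lv\|_\Q^*+\mu\|v\|+\theta\|v\|_\Q .
\]
The last term is absorbed after decreasing $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:abstract}}
Define the caps $F_\omega=\Sp\cap\overline{B(\omega,r_\omega)}$.

\emph{Step 1. If $F\subseteq\Sp$ is compact and $F_\omega$ is stable for every $\omega\in F$, then $F$ is stable.}
For $\omega\in F$ take $\varphi_\omega\in C_c^\infty(\R)$ equal to $1$ near $1$ and vanishing on $(-\infty,1-r_\omega^2/2]$. Put $\Phi_\omega=\varphi_\omega(\omega\cdot D)$ and $\mathcal C=[Z,\Phi_\omega]$. Then $\Sp\cap\supp\Phi_\omega\subseteq F_\omega$, and $\mathcal A_s\cap\supp\Phi_\omega\subset B(\omega,\frac32r_\omega)$ for small $s$. Let $\zeta\in C_c^\infty(B(\omega,2r_\omega))$ equal $1$ on the latter ball. Then $(I-\zeta)\mathcal C(I-\zeta)=0$, that is,
\[
\mathcal C=\mathcal C\zeta+\zeta\mathcal C(I-\zeta).
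\]
Lemma \ref{lemma:commutator} applies to both terms. It gives $\|\mathcal Cv\|_\Q^*\lesssim\theta\|v\|_\Q$ for all $v$, provided that $\Q\supseteq\Q_\omega$. By compactness, finitely many $\Phi_{\omega_j}$ satisfy condition (1) of Lemma \ref{lemma:glue}. That lemma shows that $F$ is $\Q$-stable for every finite $\Q\supseteq\bigcup_j\Q_{\omega_j}$. Hence $F$ is stable.

\emph{Step 2. Every cap $F_\omega$ is stable.}
Let $k(\omega)$ be the number of members of $\mathcal S$ parallel to $\omega$. We use induction on $k(\omega)$, and assume the claim for all $\omega'$ with $k(\omega')<k(\omega)$. This assumption is empty if $k(\omega)=0$.

By the choice of $r_\omega$, a member of $\mathcal S$ that is parallel to some $\omega'\in F_\omega$ is parallel to $\omega$. If in addition $\omega'\notin W_\omega$, then some member parallel to $\omega$ is not parallel to $\omega'$. Therefore
\begin{equation}\label{eq:drop}
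k(\omega')<k(\omega)\quad\text{for all }\omega'\in F_\omega\setminus W_\omega .
\end{equation}
Let $\pi$ be the orthogonal projection of $\R^3$ onto $W_\omega$. For $a\in\pi(F_\omega)$ consider the fiber $F^a=F_\omega\cap\pi^{-1}(a)$. If $|a|=1$, then $F^a=\{a\}$ is stable by Lemma \ref{lemma:flux}. If $|a|<1$, then $F^a$ does not meet $W_\omega$, and it is stable by \eqref{eq:drop}, the induction hypothesis and Step 1.

Now fix a finite $\Q\supseteq\Q_\omega$. Let $U_a$ be a neighborhood of $F^a$ for which \eqref{eq:stable} holds with this $\Q$, and let $\{e_i\}$ be an orthonormal basis of $W_\omega$. Choose $\varphi_{a,i}$ equal to $1$ near $e_i\cdot a$, with supports so small that
\[
\Phi^a=\prod_i\varphi_{a,i}(e_i\cdot D)\quad\text{satisfies}\quad F_\omega\cap\supp\Phi^a\subset U_a .
\]
This is possible because $F_\omega$ is compact. Finitely many $\Phi^a$ satisfy conditions (1) and (2) of Lemma \ref{lemma:glue} for $F=F_\omega$. Condition (3) holds in $B(\omega,2r_\omega)$ by Lemma \ref{lemma:commutator}, with no further enlargement of $\Q$. Hence $F_\omega$ is $\Q$-stable, and the induction is complete.

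\emph{Step 3.} By Steps 1 and 2, $\Sp$ is stable. Choose probes $(\psi_j,\nu_j)$ with $\sum_j\psi_j=1$ near $\Sp$, and let $\Q$ be the set of these probes. A ball of radius $\ell\ge1$ is covered by $O(\ell)$ unit slabs with normal $\nu_j$. So, for small $s$ and $v$ with spectrum in $\mathcal A_s$,
\[
\|v\|_B\le\sum_j\|\psi_j(D)v\|_B\lesssim\ell^{1/2}\|v\|_\Q .
\]
The theorem follows from \eqref{eq:stable} and $\|Lv\|_\Q^*\le\mu^{-1}\|Lv\|$. \qed

\section{Stability results for the discrete problems}\label{sec:stability}

In the proofs of this section we dilate space by the factor $\kappa$ and keep the names $\Omega$, $\mathcal S$, $V_h$ and $r_h$. The wave number becomes $1$ and the mesh size becomes
\[
\eta=\kappa h .
\]
We assume that $\eta\le1$ is so small that all elements have diameter at most $1$. The $\inf$-$\sup$ constants are unchanged, and \eqref{eq:inverse}--\eqref{eq:compact} hold with $\eta$ in place of $h$. In Lemma \ref{lemma:mesh} the periods become $\eta e$ and the radius becomes $c\min\{\kappa,\dist(y,\Sigma_\omega)\}$. The directions of the members of $\mathcal S$ do not change. Hence the numbers $s,\theta$ of Theorem \ref{thm:abstract} are independent of $\kappa$, and we fix them.

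Write $(u,v)_{V,G}=(\curl u,\curl v)_G+(u,v)_G$, with norm $\|\cdot\|_{V,G}$, and $\ext=\R^3\setminus\overline\Omega$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_V$ on $V_h$. For $0\le\gamma\le1$ define
\[
b_\gamma(u,v)=(\curl u,\curl v)-(u,v)-\ii\gamma(u,v)_{V,\ext}.
\]

\subsection{Reduction to frequencies near the unit sphere}
Fix a smooth radial function $0\le\chi\le1$, supported in $\mathcal A_s$ and equal to $1$ near $\Sp$. We use the symbols
\[
\lambda=|\xi|^2-1,\qquad g=(\lambda-\ii\chi^2)^{-1},\qquad X=\chi\Pi,\qquad X_1=g^{-1}X,
\]
and denote the corresponding multipliers by the same letters. Both $X$ and $X_1$ have Schwartz convolution kernels. The auxiliary form
\[
\tilde b_\gamma(u,v)=b_\gamma(u,v)-\ii(Xu,Xv)
\]
damps all propagating waves. On $H({\bf curl};\R^3)$, the solution operator of $\tilde b_0$ is the bounded multiplier $S=g\Pi-(I-\Pi)$.

\begin{lemma}\label{lemma:auxiliary}
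Let $\eta$ and $\gamma$ be small enough. For each bounded antilinear functional $f$ on $V_h$ there is a unique $S_hf\in V_h$ with $\tilde b_\gamma(S_hf,v)=f(v)$ for all $v\in V_h$, and $\|S_hf\|_V\lesssim\|f\|_*$. For $f\in L^2(\R^3)^3$, $y\in\R^3$ and $m\in\mathbb N$,
\begin{equation}\label{eq:decay}
\|\jb{\cdot-y}^mS_hf\|+\|\jb{\cdot-y}^m\curl S_hf\|\lesssim\|\jb{\cdot-y}^mf\| .
\end{equation}
If $f$ has spectrum in $\mathcal A_s$, then
\begin{equation}\label{eq:error}
\|(S-S_h)f\|\lesssim(\eta+\gamma)\|f\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $u=u^0+u^\perp\in V_h$ and $A=\|\tilde b_0(u,\cdot)\|_*$. Since $Xu^0=0$,
\[
\|u\|_V^2-2\|u^\perp\|^2=\re\tilde b_0(u,u^\perp-u^0)\le A\|u\|_V .
\]
Let $u_{\rm low}$ be the part of $u$ with frequencies $|\xi|\le4$. By \eqref{eq:compact}, $\|u^\perp\|\le\|u_{\rm low}\|+(\frac14+C\eta)\|\curl u\|$. Hence $\|u\|_V\lesssim A+\|u_{\rm low}\|$ for small $\eta$. The field $z=S^*u_{\rm low}$ satisfies $\|z\|_{H^2}\lesssim\|u_{\rm low}\|$, so \eqref{eq:interp} gives
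\[
\|u_{\rm low}\|^2=\tilde b_0(u,r_hz)+\tilde b_0(u,z-r_hz)\lesssim(A+\eta\|u\|_V)\|u_{\rm low}\| .
\]
Thus $\|u\|_V\lesssim A$ for small $\eta$, and the same holds for $\tilde b_\gamma$ if $\gamma$ is small. Since $\tilde b_\gamma(u,v)=\tilde b_\gamma(\bar v,\bar u)$, the adjoint form satisfies the same bound. This proves the first claim.

For \eqref{eq:decay}, let $u=S_hf$ and $\varrho(x)=\min\{1+t|x-y|,M\}^m$, where $0<t\le1\le M$. Then
\[
|\nabla\varrho|\le mt\varrho,\qquad|\varrho(x)/\varrho(x')-1|\lesssim t\jb{x-x'}^m .
\]
Put $N=\|\varrho u\|+\|\varrho\,\curl u\|$. These two bounds, \eqref{eq:super} and the rapid decay of the kernel of $X^2$ give
\[
|\tilde b_\gamma(r_h(\varrho u),v)-\tilde b_\gamma(u,r_h(\varrho v))|\lesssim tN\|v\|_V,\qquad v\in V_h .
\]
Moreover $|\tilde b_\gamma(u,r_h(\varrho v))|=|(f,r_h(\varrho v))|\lesssim\|\varrho f\|\|v\|$. By the first claim,
\[
N\lesssim\|r_h(\varrho u)\|_V+tN\lesssim\|\varrho f\|+tN .
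\]
Choose $t$ small, depending on $m$, and let $M\to\infty$.

Finally, if $f$ has spectrum in $\mathcal A_s$, then $\|Sf\|_{H^2}\lesssim\|f\|$ and
\[
\tilde b_\gamma(S_hf-r_hSf,v)=\tilde b_\gamma(Sf-r_hSf,v)+\ii\gamma(Sf,v)_{V,\ext},\qquad v\in V_h .
\]
Together with \eqref{eq:interp} this gives \eqref{eq:error}.
\end{proof}

The effect of the mesh and of the exterior absorption is contained in the operator
\[
Y=X_1(S-S_h)X_1 .
\]

\begin{lemma}\label{lemma:kernel}
For small $\eta$ and $\gamma$, every $m\in\mathbb N$ and every $\omega\in\Sp$,
\begin{align*}
|Y(x,y)|&\lesssim(\eta+\gamma)^{1/2}\jb{x-y}^{-m},\\
|\omega\cdot(\nabla_x+\nabla_y)Y(x,y)|&\lesssim(\eta+\gamma)^{1/2}\jb{x-y}^{-m}\big(\jb{\dist(y,\Sigma_\omega)}^{-1}+\kappa^{-1}\big)^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $f$ be a column of the convolution kernel of $X_1$, and put $f_y=\tau_yf$. The corresponding column of $Y(\cdot,y)$ is $X_1(S-S_h)f_y$. By \eqref{eq:error} and \eqref{eq:decay}, $Y(x,y)$ and its first derivatives are $O(\eta+\gamma)$, and also $O(\jb{x-y}^{-m})$ for every $m$. This proves the first estimate. Let $10r$ be the radius of the ball around $y$ in Lemma \ref{lemma:mesh}. The second estimate follows by taking a geometric mean, once we show that
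\begin{equation}\label{eq:invariance}
|\omega\cdot(\nabla_x+\nabla_y)Y(x,y)|\lesssim r^{-m}\quad\text{for }r\ge2\text{ and all }m .
\end{equation}
Since $X_1SX_1$ is a convolution, it suffices to consider $k(x,y)=(X_1S_hf_y)(x)$. We may also replace $\omega$ by one of the local periods $e$ of Lemma \ref{lemma:mesh}.

Let $z=j\eta e$ with $j\in\mathbb Z$ and $|z|\le r$. Put $u=S_hf_y$ and take $v\in V_h$. Let $\vartheta_1$ and $\vartheta_2$ be cutoff functions with bounded gradients, equal to $1$ on $B(y,r)$ and $B(y,6r)$ and supported in $B(y,2r)$ and $B(y,7r)$, respectively. Set $u'=r_h(\vartheta_1u)$ and $v'=r_h(\vartheta_2v)$. By \eqref{eq:super} and \eqref{eq:decay}, $\|u-u'\|_V\lesssim r^{-m}$ and $\|v'\|_V\lesssim\|v\|_V$. By Lemma \ref{lemma:mesh}, $\tau_zu'$ and $\tau_{-z}v'$ belong to $V_h$, and $\tilde b_\gamma(\tau_zu',v')=\tilde b_\gamma(u',\tau_{-z}v')$. The function $v-v'$ vanishes in $B(y,5r)$, while $\tau_zu'$ is supported in $B(y,4r)$. Hence, up to errors $O(r^{-m})\|v\|_V$,
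\[
\tilde b_\gamma(\tau_zu',v)\approx\tilde b_\gamma(u',\tau_{-z}v')\approx\tilde b_\gamma(u,\tau_{-z}v')=(f_{y+z},v')\approx(f_{y+z},v).
\]
Lemma \ref{lemma:auxiliary} now gives $\|\tau_zS_hf_y-S_hf_{y+z}\|\lesssim r^{-m}$. Thus the function
\[
\phi(t)=k(x+te,y+te)-k(x,y)
\]
satisfies $|\phi(j\eta)|\lesssim r^{-m}$ whenever $|j\eta e|\le r$.

The function $\phi$ is uniformly bounded. Its spectrum lies in $[-4|e|,4|e|]$, because the symbol of $X_1$ is supported in $|\xi|\le2$. Let $\vartheta$ be a Schwartz function whose Fourier transform is compactly supported and equals $1$ near this interval. For small $\eta$ the sampling formula $\phi(t)=\eta\sum_j\phi(j\eta)\vartheta(t-j\eta)$ holds. Differentiate it at $t=0$ and split the sum at $|j\eta e|=r$. This yields $|\phi'(0)|\lesssim r^{-m}$ and proves \eqref{eq:invariance}.
\end{proof}

\begin{lemma}\label{lemma:reduction}
For small $\eta$ and $\gamma$ there is an operator $Z=1_{\mathcal A_s}(D)\,Z\,1_{\mathcal A_s}(D)$ with $\im(Zv,v)\le0$ for all $v$, whose kernel satisfies the two estimates of Lemma \ref{lemma:kernel} with $m=6$, and which has the following property. If $u\in V_h$ and $w=Xu$, then
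\begin{equation}\label{eq:reduction}
\|u\|_V\lesssim\|b_\gamma(u,\cdot)\|_*+\|w\|,\qquad\|(-\Delta-1+Z)w\|\lesssim\|b_\gamma(u,\cdot)\|_* .
\end{equation}
\end{lemma}

\begin{proof}
The symbol $(1+\ii g)/\lambda$ is smooth, since it equals $(\lambda-\ii)^{-1}$ near $\Sp$. Its imaginary part is $|g|^2$. Let $d\in C_c^\infty(\R^3)$ agree with this symbol on $\mathcal A_s$, and define
\[
Z=(I-Yd)^{-1}Y=Y(I-dY)^{-1}.
\]
Kernels that are $O(\jb{x-y}^{-8})$ form an algebra. By Lemma \ref{lemma:kernel}, the Neumann series of $(I-Yd)^{-1}-I$ and $(I-dY)^{-1}-I$ converge in this algebra when $\eta+\gamma$ is small. The kernel estimates for $Z$ follow from this and from
\[
[\omega\cdot\nabla,Z]=(I-Yd)^{-1}[\omega\cdot\nabla,Y](I-dY)^{-1},
\]
since moving the squared weight across the last factor costs two powers of decay.

Put $M=XS_hX$ and $M_0=XSX=\chi^2g\Pi$, so that $M=M_0-gYg$. Let $f=b_\gamma(u,\cdot)$. Then $u=S_hf-\ii S_hXw$, which gives the first bound in \eqref{eq:reduction}. It also gives $(I+\ii M)w=XS_hf$. Since $w=\Pi w$ and $1+\ii\chi^2g=\lambda g$, this equation reads $(\lambda-\ii Yg)w=X_1S_hf$. On the other hand,
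\[
(I-Yd)(\lambda+Z)=\lambda-Y(1+\ii g)+Y=\lambda-\ii Yg .
\]
Thus $(\lambda+Z)w=(I-Yd)^{-1}X_1S_hf$, and the second bound follows.

It remains to check the sign of $\im(Zv,v)$. We may assume that $v$ has spectrum in $\mathcal A_s$. Put $v_1=(I-dY)^{-1}v$, $v_2=g^{-1}v_1$ and $u_2=S_hXv_2$. Then
\[
\im(Zv,v)=\im(Yv_1,v_1-dYv_1)=\im(Yv_1,v_1)+\|gYv_1\|^2 .
\]
Using $Mv_2=\chi^2\Pi v_1-gYv_1$, $\Pi Y=Y$ and $g/\bar g=1+2\ii\chi^2g$, we compute
\begin{align*}
\im(Mv_2,v_2)&=\|\chi^2\Pi v_1\|^2-2\re(\chi^2gYv_1,v_1)-\im(Yv_1,v_1),\\
\|Mv_2\|^2&=\|\chi^2\Pi v_1\|^2-2\re(\chi^2gYv_1,v_1)+\|gYv_1\|^2 .
\end{align*}
Hence $\im(Zv,v)=\|Mv_2\|^2-\im(Mv_2,v_2)$. The imaginary part of the identity $\tilde b_\gamma(u_2,u_2)=(v_2,Mv_2)$ shows that this equals $-\gamma\|u_2\|_{V,\ext}^2\le0$.
\end{proof}

\subsection{The discrete $\inf$-$\sup$ condition}
Fix $R_0=2+\diam\Omega$, where the diameter is taken before the dilation.

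\begin{lemma}\label{lemma:observe}
There is $c_0>0$ such that, if $\eta\le c_0$ and $0\le\gamma\le c_0$, then
\begin{equation}\label{eq:observe}
\|u\|_V\lesssim\ell\,\|b_\gamma(u,\cdot)\|_*+\|u\|_{\R^3\setminus B}
\end{equation}
for every $u\in V_h$ and every ball $B$ of radius $\ell\in[1,R_0\kappa]$.
\end{lemma}

\begin{proof}
Let $R\ge2$ and $0<t\le1$, and put $\mu=t\ell^{-1/2}$. Then $\kappa^{-1}\lesssim\mu/t$. The operator $Z$ of Lemma \ref{lemma:reduction} is therefore $(s,\theta)$-admissible if $t^{-2}(\eta+\gamma)^{1/2}$ is small enough. Let $A=\|b_\gamma(u,\cdot)\|_*$ and $w=Xu$, and let $B'$ be the ball concentric with $B$ of radius $R\ell$. Theorem \ref{thm:abstract} and \eqref{eq:reduction} give
\[
\|w\|_{B'}\lesssim R^{1/2}\big(t^{-1}\ell A+t\|u\|\big).
\]
The decay of the kernel of $X$ gives $\|w\|_{\R^3\setminus B'}\lesssim\|u\|_{\R^3\setminus B}+R^{-1}\|u\|$. By \eqref{eq:reduction},
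\[
\|u\|_V\lesssim R^{1/2}t^{-1}\ell A+\|u\|_{\R^3\setminus B}+(R^{-1}+R^{1/2}t)\|u\|,
\]
with a constant independent of $R$, $t$, $\eta$ and $\gamma$. Choose first $R$ large and then $t$ small, so that the last term can be absorbed. Finally choose $c_0$ small.
\end{proof}

We can now prove the main result, which we state in the original variables.

\begin{theorem}\label{thm:main}
Let Assumption \ref{assump:basic} hold. There is $c_0>0$, depending only on $\mathcal T_0$ and $p$, such that $\kappa h\le c_0$ implies
\begin{equation}\label{eq:global}
\beta_\epsilon(\Omega)\gtrsim\frac{\kappa h}{\kappa}+\frac{\epsilon}{\kappa^2}.
\end{equation}
Under the same condition, every $G\subseteq\Omega$ that is the interior of a union of elements satisfies
\begin{equation}\label{eq:local}
\beta_\epsilon(G)\gtrsim\frac{\kappa h}{(1+\kappa\diam G)^2}+\frac{\epsilon}{\kappa^2},
\end{equation}
with a constant independent of $G$. In particular, all these discrete problems are uniquely solvable for $\epsilon=0$.
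\end{theorem}

\begin{proof}
By \eqref{eq:coercive}, $\beta_0(G)\le\beta_\epsilon(G)+\epsilon\kappa^{-2}\lesssim\beta_\epsilon(G)$. It is therefore enough to treat $\epsilon=0$. We work in the dilated variables and write $\|\cdot\|_{\imp}=\|\cdot\|_{\imp,1,G}$. For $u\in V_h(G)$ put
\[
A=\sup_{0\ne v\in V_h(G)}\frac{|a_{0,G}(u,v)|}{\|v\|_\imp},\qquad\tilde u=E_Gu .
\]
The imaginary part of $a_{0,G}(u,u)$ and \eqref{eq:extension} give
\begin{equation}\label{eq:trace}
\|u_T\|_{\partial G}^2\le A\|u\|_\imp,\qquad\|\tilde u\|_{V,\R^3\setminus G}\lesssim\eta^{-1/2}\|u_T\|_{\partial G}.
\end{equation}

First let $G=\Omega$, and fix $\gamma=c_0$. For $v\in V_h$ we have
\begin{equation}\label{eq:dissipation}
\gamma\|v\|_{V,\ext}^2=-\im b_\gamma(v,v)\le\|b_\gamma(v,\cdot)\|_*\|v\|_V .
\end{equation}
Apply \eqref{eq:observe} with a ball of radius $R_0\kappa$ containing $\Omega$, and use \eqref{eq:dissipation} and Young's inequality. This gives $\|v\|_V\lesssim\kappa\|b_\gamma(v,\cdot)\|_*$. By complex conjugation the adjoint form satisfies the same bound. Hence there is $z\in V_h$ with
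\[
b_\gamma(v,z)=(v,u)_{V,\Omega}\quad\forall v\in V_h,\qquad\|z\|_V\lesssim\kappa\|u\|_{V,\Omega}.
\]
Taking $v=z$ and the imaginary part, we find that $z$ is smaller outside $\Omega$:
\[
\|z\|_{V,\ext}\lesssim\kappa^{1/2}\|u\|_{V,\Omega}.
\]
Put $\Lambda=\kappa/\eta\ge\kappa$. We apply \eqref{eq:inverse} on the \emph{exterior} elements adjacent to $\partial\Omega$ and obtain
\[
\|z_T\|_{\partial\Omega}\lesssim\Lambda^{1/2}\|u\|_{V,\Omega},\qquad\text{hence}\qquad\|z\|_\imp\lesssim\Lambda\|u\|_{V,\Omega}.
\]
Now take $v=\tilde u$. By \eqref{eq:trace},
\begin{align*}
\|u\|_{V,\Omega}^2=b_\gamma(\tilde u,z)
&\lesssim|a_0(u,z)|+\|u_T\|_{\partial\Omega}\|z_T\|_{\partial\Omega}+\|\tilde u\|_{V,\ext}\|z\|_{V,\ext}\\
&\lesssim\big(\Lambda A+\Lambda^{1/2}\|u_T\|_{\partial\Omega}\big)\|u\|_{V,\Omega}.
\end{align*}
Using \eqref{eq:trace} once more, we get $\|u\|_\imp\lesssim\Lambda A+(\Lambda A\|u\|_\imp)^{1/2}$. Thus $\|u\|_\imp\lesssim\Lambda A$, which is \eqref{eq:global}.

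For general $G$, the function $\tilde u$ is supported in a ball of radius $\ell=2+\diam G\le R_0\kappa$, where the diameter is now the dilated one. For $v\in V_h$, the estimates \eqref{eq:inverse} and \eqref{eq:trace} give
\[
|b_0(\tilde u,v)|\lesssim\eta^{-1/2}\big(A+\|u_T\|_{\partial G}\big)\|v\|_V .
\]
Lemma \ref{lemma:observe} with $\gamma=0$ yields $\|u\|_{V,G}\lesssim\ell\eta^{-1/2}(A+\|u_T\|_{\partial G})$. With \eqref{eq:trace} we conclude as before that $\|u\|_\imp\lesssim\ell^2\eta^{-1}A$. This is \eqref{eq:local}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} concerns stability and does not remove the pollution error. The constant $c_0$ is not explicit, and it is not claimed to be uniform over initial meshes. The factor $\kappa h$ in \eqref{eq:global} comes from the two inverse estimates at $\partial\Omega$. It is harmless at a fixed number of points per wavelength, but it means that the bound is not sharp as $h\to0$ with $\kappa$ fixed.
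\end{remark}

\section{A hybrid Schwarz preconditioner for the pure problem}\label{sec:schwarz}

\subsection{The preconditioner}
We return to the original variables and recall the construction of \cite{LH}. Let $\Omega_1,\dots,\Omega_N$ be overlapping subdomains that cover $\Omega$, each consisting of elements. Let $\{\chi_l\}$ be a Lipschitz partition of unity on $\overline\Omega$ with $\supp\chi_l\subseteq\overline\Omega_l$.

\begin{assumption}\label{assump:cover}
Each element belongs to a bounded number of subdomains. The constants in this section may depend on this bound.
\end{assumption}

Let $E_l:V_h(\Omega_l)\to V_h(\Omega)$ be the extension by zero degrees of freedom, and $E_l^*$ its $L^2$ adjoint. Let $A_{\epsilon,l}$ be the operator of $a_{\epsilon,\Omega_l}$, and put $D_lv=r_h(\chi_lv)$. The interpolation by point values used in \cite{LH} would serve equally well.

The discrete Maxwell-harmonic space $V_h^\partial(\Omega_l)$ consists of the $v\in V_h(\Omega_l)$ such that $a_{\epsilon,\Omega_l}(v,w)=0$ for all $w\in V_h(\Omega_l)$ with $w_T=0$ on $\partial\Omega_l\setminus\partial\Omega$. On this space consider the eigenproblem
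\[
(D_lE_lv,D_lE_lw)_{\imp,\kappa,\Omega_l}=\lambda\,(v,w)_{\imp,\kappa,\Omega_l}\qquad\forall w\in V_h^\partial(\Omega_l).
\]
For a tolerance $\rho>0$, let $\Pi_l^\rho$ be the orthogonal projection onto the span of the eigenfunctions with $\lambda\ge\rho^2$. Then
\begin{equation}\label{eq:eigen}
\|D_lE_l(I-\Pi_l^\rho)v\|_{\imp,\kappa,\Omega_l}\le\rho\|v\|_{\imp,\kappa,\Omega_l},\qquad v\in V_h^\partial(\Omega_l).
\end{equation}
The coarse space is $V_0=\sum_lD_lE_l\Pi_l^\rho V_h^\partial(\Omega_l)$. For $\epsilon>0$ define $C_\epsilon f\in V_0$ by $a_\epsilon(C_\epsilon f,w)=(f,w)_\Omega$ for all $w\in V_0$. The preconditioner of \cite{LH} is
\[
B_\epsilon^{-1}=(I-C_\epsilon A_\epsilon)\sum_{l=1}^ND_lE_lA_{\epsilon,l}^{-1}E_l^*+C_\epsilon .
\]

\subsection{Convergence results}
We apply $B_\epsilon^{-1}$ to the operator $A_0$ of the pure problem. Operator norms are taken in $L^2(\Omega)^3$.

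\begin{theorem}\label{thm:schwarz}
Let Assumptions \ref{assump:basic} and \ref{assump:cover} hold, with $\epsilon>0$ and $\kappa h\le c_0$. There is a constant $C$, independent of $\kappa$, $h$, $\epsilon$, $\rho$ and of the sizes, shapes and overlap widths of the subdomains, such that
\[
\|I-B_\epsilon^{-1}A_0\|\le\frac{t}{\sqrt{1+t^2}}+C\rho\Big(\frac{\kappa^2}{\epsilon}\Big)^2(\kappa h)^{-3/2},\qquad t=\frac{C\epsilon}{\kappa^2h}.
\]
\end{theorem}

\begin{proof}
We use the splitting
\begin{equation}\label{eq:split}
I-B_\epsilon^{-1}A_0=(I-A_\epsilon^{-1}A_0)+(I-B_\epsilon^{-1}A_\epsilon)A_\epsilon^{-1}A_0 .
\end{equation}
By Theorem \ref{thm:main}, $\|A_0^{-1}\|\le(\kappa^2\beta_0(\Omega))^{-1}\lesssim(\kappa^2h)^{-1}$. Hence $\mathcal R=-\ii\epsilon A_0^{-1}$ has norm at most $t$. Since $\im a_0(w,w)\le0$, we also have $\re(\mathcal Rw,w)\ge0$ for all $w$. Given $v$, put $w=A_\epsilon^{-1}A_0v$. Then $v=w+\mathcal Rw$, so
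\[
\|v\|_\Omega^2\ge\|w\|_\Omega^2+\|\mathcal Rw\|_\Omega^2\ge(1+t^{-2})\|v-w\|_\Omega^2 .
\]
Thus $\|A_\epsilon^{-1}A_0\|\le1$ and $\|I-A_\epsilon^{-1}A_0\|\le t/\sqrt{1+t^2}$.

The remaining factor is estimated as in \cite[Section 5]{LH}. We repeat the argument because our mesh condition is different. Put $v_l=A_{\epsilon,l}^{-1}E_l^*A_\epsilon v-v|_{\Omega_l}$. Then
\[
a_{\epsilon,\Omega_l}(v_l,w)=a_\epsilon(v,E_lw)-a_{\epsilon,\Omega_l}(v,w),\qquad w\in V_h(\Omega_l),
\]
which shows that $v_l\in V_h^\partial(\Omega_l)$. Let $\widetilde\Omega_l$ be the union of the elements of $\mathcal T_h$ that touch $\overline\Omega_l$. By \eqref{eq:extension} and \eqref{eq:inverse}, $\|E_lw\|_{\imp,\kappa,\Omega}\lesssim(\kappa h)^{-1/2}\|w\|_{\imp,\kappa,\Omega_l}$. Hence \eqref{eq:coercive} and \eqref{eq:inverse} give
\[
\|v_l\|_{\imp,\kappa,\Omega_l}\lesssim\frac{\kappa^2}{\epsilon}(\kappa h)^{-1/2}h^{-1}\|v\|_{\widetilde\Omega_l}.
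\]
The operator $I-C_\epsilon A_\epsilon$ vanishes on $V_0$, and by \eqref{eq:coercive} its norm in $\|\cdot\|_{\imp,\kappa,\Omega}$ is $O(\kappa^2/\epsilon)$. Since $\sum_lD_lE_l(v|_{\Omega_l})=v$,
\[
(B_\epsilon^{-1}A_\epsilon-I)v=(I-C_\epsilon A_\epsilon)\sum_lD_lE_l(I-\Pi_l^\rho)v_l .
\]
The $l$-th term of the sum is supported in $\overline\Omega_l$. From \eqref{eq:eigen} and Assumption \ref{assump:cover} we obtain
\[
\kappa\|(B_\epsilon^{-1}A_\epsilon-I)v\|_\Omega\lesssim\rho\Big(\frac{\kappa^2}{\epsilon}\Big)^2(\kappa h)^{-1/2}h^{-1}\|v\|_\Omega .
\]
Inserting these bounds into \eqref{eq:split} completes the proof.
\end{proof}

\begin{corollary}[GMRES convergence for the pure problem]\label{coro:gmres}
Let Assumptions \ref{assump:basic} and \ref{assump:cover} hold. Suppose that
\[
c_1\le\kappa h\le c_0,\qquad c_2\kappa\le\epsilon\le c_3\kappa
\]
with fixed $c_1,c_2,c_3>0$. There are $C_0>0$ and $q<1$, independent of $\kappa$ and of the sizes, shapes and overlap widths of the subdomains, with the following property. If $\rho\kappa^2\le C_0$, then the residuals of standard (Euclidean) GMRES for the left-preconditioned operator $B_\epsilon^{-1}A_0$, written in the N\'ed\'elec basis, satisfy
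\[
\|{\bf r}^m\|_2\lesssim q^m\|{\bf r}^0\|_2,\qquad m\ge1,
\]
with an implicit constant independent of $m$.
\end{corollary}

\begin{proof}
In Theorem \ref{thm:schwarz} the number $t$ is bounded and the last term is $O(\rho\kappa^2)$. Hence $\|I-B_\epsilon^{-1}A_0\|\le q<1$ if $C_0$ is small. On a quasi-uniform mesh the Euclidean norm of the coefficient vector of $v$ is uniformly equivalent to $h^{-1/2}\|v\|_\Omega$. The claim follows by comparing GMRES with the residual polynomial $(1-z)^m$.
\end{proof}

\begin{remark}
The absorption is used only to build the preconditioner; the system being solved has none. The corollary concerns the spectral coarse space, whose dimension is at most the total number of degrees of freedom on the subdomain boundaries. It does not cover the economical coarse space or the layered medium in the experiments of \cite{LH}.
\end{remark}

\appendix
\section{Local periodicity of uniformly refined meshes}\label{sec:appendix}

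We prove Lemma \ref{lemma:mesh}. We use Bing's extension theorem \cite[Section I.2]{Bing}: a finite rectilinear simplicial complex in the interior of a tetrahedron $T_*$ is a subcomplex of a finite rectilinear triangulation of $T_*$. Apply it to $\mathcal T_0$ and a large $T_*$, and fix a point $o$ in the interior of $T_*$. For each triangle $\Gamma$ of the resulting triangulation of $\partial T_*$, put
\[
Q_\Gamma=\{o+t(x-o):\ x\in\Gamma,\ t\ge1\}.
\]
Call the tetrahedra of the triangulation and the sets $Q_\Gamma$ \emph{blocks}. They form a finite face-to-face decomposition of $\R^3$ into convex polyhedra, and $\overline\Omega$ is a union of blocks.

Refine each tetrahedral block as in Section \ref{sec:prelim}. On $Q_\Gamma$ use the elements of $F_T(h\mathcal F)$ with $T=\operatorname{conv}(o,\Gamma)$. This is possible because $Q_\Gamma$ is bounded by the four face planes of $T$. On a face plane of any tetrahedron $T$, the mesh $F_T(h\mathcal F)$ induces the triangular lattice generated by that face and scaled by $h$. Hence the meshes of adjacent blocks match. Up to translation and scaling by $h$ there are finitely many elements, so the resulting mesh of $\R^3$ is shape-regular and quasi-uniform.

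We count the blocks themselves among the faces of the decomposition. To a bounded face $\sigma$ assign its edge vectors. To an unbounded face, lying over a simplex $\sigma'\subset\partial T_*$, assign the edge vectors of $\operatorname{conv}(o,\sigma')$. In both cases these vectors $e$ span the direction space of the face, and $he$ is a period of the triangulation $F_T(h\mathcal F)$ used in any block containing the face. Let $\mathcal E$ be the set of all these vectors. Let $\mathcal S$ consist of the affine hulls of the faces of dimension at most two.

Consider blocks $Q_1,\dots,Q_J$. If their intersection is empty, then $\max_i\dist(y,Q_i)$ is bounded below by a positive constant for all $y$, by Farkas' lemma. Otherwise their intersection is a face $\sigma$, and Hoffman's error bound for linear inequalities \cite{Hof} gives
\[
\dist(y,\sigma)\le C\max_i\dist(y,Q_i)\qquad\text{for all }y\in\R^3 .
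\]
There are finitely many such families. Apply this to the blocks that meet the ball $B$ of the lemma, which we may assume nonempty. If $c$ is small, they have a common face $\sigma$ with $\dist(y,\sigma)<\dist(y,\Sigma_\omega)$. This face must be parallel to $\omega$. So $\omega$ is a combination, with bounded coefficients, of the vectors $e$ assigned to $\sigma$.

Finally, let $K$ be an element in a block $Q$, let $z=jhe$, and suppose that $K\cup(K+z)\subset B$. For $x$ in the interior of $K$, the segment from $x$ to $x+z$ lies in $B$. Suppose that it meets a facet of $Q$. This facet is the intersection of two blocks that meet $B$, so it contains $\sigma$ and is parallel to $z$. Then $x$ lies in the plane of the facet, which is impossible. Thus $K+z\subset Q$. Since $z$ is a period of the triangulation used in $Q$, the set $K+z$ is an element of the same block. \qed

\end{document}
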